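# How Much Mass Do Aligned Collectives Pool? Sharp Limits for Decentralized Signal Unplanting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who object to a classifier's prediction can form collectives and edit their training data to remove it. When several collectives oppose the same prediction, each must still choose a replacement label from its own data, and different choices split their mass. We determine how much of that mass survives. Suppose there are $k$ replacement labels, $L$ targeted feature values, and a conversation with at most $B$ possible transcripts. For disjoint collectives of total mass $\bar\alpha\le 1/(k+2)$, the largest having mass $\alpha_1$, the exact threshold for resistance that can be overcome with exponentially small failure probability is
$$\alpha_1+\frac{\bar\alpha-\alpha_1}{\big\lceil k/\lceil B/L\rceil\big\rceil}.$$
Above it, the minimax failure probability is polynomial in the sample size, and we find its exponent outside finitely many transition points. The lower bounds allow interaction, unlimited shared randomness, and an aggregator who knows the population law. We also solve the problem for overlapping collectives that do not communicate. These pool all their mass if and only if some block of users belongs to all of them.

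## 1 Introduction

Learning systems depend on data supplied by the people they affect. Algorithmic Collective Action (ACA) studies how those people can steer a model by coordinating their edits. A campaign usually involves several organizations, so it matters whether their efforts add up.

Battiloro et al. [1] give statistical guarantees for multiple collectives and observe that aligned collectives pool their masses. In signal *planting*, the goal names a label, so a common goal produces a common edit. In signal *unplanting*, the goal only names a label to avoid. Each collective estimates a replacement from its private sample. When two replacements are about equally good, allies can choose differently and all lose.

The guarantee in [1] depends on the labels actually chosen, so it remains valid. Its pooling case assumes that those labels coincide. We ask: **how much mass can collectives with the same unplanting goal be sure to pool, under the best possible protocol?**

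**Related Works.** ACA in classification was formalized in [2]. Unplanting and its adaptive strategy are due to Gauthier, Bach and Jordan [3]. Multiple collectives were studied in [4, 5], and [1] is the closest work to ours. It assumes disjoint collectives and names overlap as its most valuable extension. Vote splitting is classical in the theory of elections [6].

Agreement between independent samples is the subject of replicable learning. Impagliazzo et al. [7] use shared random thresholds to obtain disagreement of order $N^{-1/2}$. Grossman and Liu [8] reproduce an output by passing on a short string. Dixon et al. [9] prove that estimating $d$ coins has list complexity $d+1$, and Chase, Moran and Yehudayoff [10] derive instability from a fixed-point theorem. We borrow both the thresholds and the fixed-point viewpoint. Those works ask for identical outputs or a short list of them. Here parties have unequal, divisible masses, and partial agreement may suffice.

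Our rounding lemma is a vector version of the scheduling bound of Shchepin and Vakhania [11], proved by dropping constraints in the manner of Beck and Fiala [12]. Applying Sperner's lemma to Kuhn's triangulation [13] follows lower bounds for set agreement [14].

**Contribution.** For disjoint collectives with arbitrary relative sizes, we give matching bounds on the failure probability and the exact effective mass (Theorem 3.1 and Corollary 3.2). The optimal protocol has one leader, while all other collectives hedge. We also determine the effective mass of the adaptive strategy of [1, 3], which can be smaller by a factor $2-1/k$ even when no communication is allowed (Proposition 3.3). Finally, we obtain the exact effective mass and rates for silent collectives with any pattern of overlap (Theorem 4.1). Proofs are in Appendix A.

## 2 Preliminaries and Setting

**Data space.** The feature space $\mathcal X$ is finite, and $\mathcal Y=\{y^*\}\cup[k]$ with $k\ge2$. All collectives want to prevent the prediction $y^*$ at $g(x)$, where $g$ overwrites some features. Formally, $g\circ g=g$ and every nonempty fiber of $g$ has at least two points. The *planted values* form the set $\mathcal X^*=g(\mathcal X)$, of size $L$.

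**Collectives and Masses.** There are $M$ collectives, disjoint until Section 4, with masses $\alpha_1\ge\dots\ge\alpha_M>0$. Put $\bar\alpha=\sum_{c\ge1}\alpha_c$ and $\alpha_0=1-\bar\alpha>0$. As in [1], we condition on the sample sizes $\alpha_cN$, which are integers.

Records are independent. Non-members' records have law $P_0$, and those of collective $c$ have a law $P_{0,c}$ with $\operatorname{TV}(P_{0,c},P_0)\le\phi\le1$. The case $\phi=0$ is *neutrality*.

**Edits and Classifier.** A collective controls its members' labels and the features that $g$ overwrites. Thus it may replace $(x,y)$ by any $(x',y')$ with $g(x')=g(x)$. The platform sees the post-edit empirical law $\hat P_N$ and predicts $\hat m(x)\in\arg\max_y\hat P_N(x,y)$, breaking ties arbitrarily.

**Resistance.** For $x\in\mathcal X^*$ and $j\in[k]$, define
$$p(x)=P_0^X(g^{-1}(x)),\qquad \Delta(x,j)=P_0(x,y^*)-P_0(x,j),\qquad r_{x,j}=\frac{\alpha_0\Delta(x,j)}{p(x)}.$$
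The *resistance* $r_{x,j}$ is the collective mass that label $j$ needs to overtake $y^*$ at $x$.

Fix $0<p_0\le1/L$ and $0<\theta<\bar\alpha$. An instance is *admissible* if $p(x)\ge p_0$ and $\min_jr_{x,j}\le\theta$ for every planted value $x$. Under neutrality, one merged collective succeeds on every admissible instance, except with exponentially small probability.

**Definition 2.1 (Protocol).** In a *$B$-transcript protocol*, all parties share a random seed of unlimited length, independent of the data. Each collective knows its own sample. An aggregator knows $P_0$ and the non-members' sample. The parties write on a public board in any number of rounds, with at most $B$ possible transcripts for each seed. Each collective then edits its records using the seed, the transcript and its sample. The protocol is *silent* if $B=1$.

**Success and Risk.** A planted value $x$ is *lost* if $\hat m(x)=y^*$. For $1\le f\le L$, let
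$$\mathcal R_f=\inf_{\text{protocols}}\ \sup_{\text{admissible instances}}\ \mathbb P[\text{at least } f \text{ planted values are lost}].$$
With a common goal, the per-collective and global success metrics of [1] coincide. For test data from $P_0$, their minimax expected shortfall from $1$ lies between $p_0\mathcal R_1$ and $\mathcal R_1$.

The *effective mass* is the supremum of the $\theta$ for which, under neutrality, $\mathcal R_1$ decays faster than every power of $N$.

**Further Setting Details.** Write $\rho=N^{-1/2}+\phi$. Unspecified constants may depend on all parameters except $N$ and $\phi$. Bounds hold once $N$ exceeds such a constant.

*Remark.* The upper bounds extend to the $\varepsilon$-contamination-suboptimal classifiers of [1]. Add $\varepsilon/(1-\varepsilon)$ to the numerator of $r_{x,j}$ and subtract it from the score defined below.

## 3 Disjoint Collectives

For an integer $q\ge1$, define
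$$A_q=\alpha_1+\frac{\bar\alpha-\alpha_1}{q}.\tag{1}$$
A label receives this mass if the largest collective backs it fully and every other collective gives it one of $q$ equal shares.

**Leader-and-Hedge Strategy.** Suppose $\gamma=A_q-\theta>0$. The parties fix thresholds $\tau_{b,x,i}\in[\theta,\theta+\gamma/2]$ for $b\in[B]$, $x\in\mathcal X^*$ and $i\in[q]$. Collective $c$ computes empirical versions $\hat p_c,\hat\Delta_c$ of $p,\Delta$ from its pre-edit sample, and the scores
$$\psi^c_{x,j}(\tau)=\tau\,\hat p_c(x)-\alpha_0\hat\Delta_c(x,j).$$
Its *choice* at $(x,\tau)$ is the first $j<k$ with positive score, or $k$ if there is none.

Collective 1 is the leader. The *clearance* of $(b,x)$ is
$$\max_{i\in[q]}\ \min_{j<k}\ |\psi^1_{x,j}(\tau_{b,x,i})|.$$
The leader announces a message $b$ that maximizes the $f$-th smallest clearance over $x$. All collectives then apply $g$ and label their records at each planted value $x$ as follows.

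- The leader uses its choice at a threshold attaining the clearance of $(b,x)$.
- Every other collective divides its records as evenly as possible into $q$ shares. It labels share $i$ with its choice at $\tau_{b,x,i}$.

To state the converse for every $f$, put
$$\omega_f=\min\Big\{(f-1)\alpha_1,\ \sqrt{\tfrac12\log(2fk)\textstyle\sum_{c\ge1}\alpha_c^2}\Big\}.$$
This is zero for $f=1$, and it is small whenever the collectives are individually small.

**Theorem 3.1 (Unplanting with disjoint collectives).** Let $q\ge1$ and $1\le f\le L$.

1. If $\theta<A_q$, then $\mathcal R_f\le C\rho^{qBf}$.
2. If $\theta<A_q$, $Bf>L\lfloor(k-1)/q\rfloor$ and $\phi\le p_0\gamma/(48qB)$, then $\mathcal R_f\le Ce^{-N/C}$. A deterministic protocol attains this bound.
3. If $\theta>A_{q+1}+\omega_f$, $Bf\le L\lfloor(k-1)/q\rfloor$ and $\bar\alpha\le1/(k+2)$, then $\mathcal R_f\ge\rho^{qBf}/C$.

**Intuitive Interpretation.** Collectives can disagree at a threshold only when it lies within about $\rho$ of a resistance. To defeat the strategy, the population must spoil all $q$ thresholds, at $f$ planted values, for each of the $B$ messages. That takes $qBf$ coincidences. With well-separated thresholds, each planted value can supply only $k-1$ of them.

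Part 3 shows that no other use of mass, randomness or conversation improves this count. Its proof also shows that, for each fixed seed, some admissible population causes failure with probability bounded below independently of $N$. The bound on $\bar\alpha$ ensures that a population can put some labels out of reach while keeping several others within reach.

**Corollary 3.2 (Effective mass).** Let $\bar\alpha\le1/(k+2)$ and $q^*=\big\lceil k/\lceil B/L\rceil\big\rceil$. The effective mass is exactly $A_{q^*}$. Below it, the risk under neutrality is exponentially small. For $1\le q<q^*$ and $A_{q+1}<\theta<A_q$,
$$\mathcal R_1\asymp\big(N^{-1/2}+\phi\big)^{qB}.$$

Silent collectives therefore have effective mass $A_k$, and allowing up to $L$ transcripts does not raise it. The same value is reached if the leader picks its empirically best label while everyone else spreads evenly over all labels. In this sense only the leader needs to consult its data.

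For $M\ge2$, full pooling holds exactly when $B\ge L(k-1)+1$. It costs $\lceil\log_2(L(k-1)+1)\rceil$ bits in total, compared with about $L\log_2k$ bits for announcing every label.

**Impact of Strategies.** In the adaptive strategy of [1, 3], each collective backs the replacement that is most frequent at $x$ in its own estimation split. Define
$$A_{\rm ad}=\min_{a:[M]\to[k]}\ \max_{j\in[k]}\sum_{c:\,a(c)=j}\alpha_c.$$

**Proposition 3.3 (Adaptive strategy).** Assume neutrality, $\bar\alpha\le1/(k+2)$, and estimation splits whose sizes tend to infinity.

1. If $\theta<A_{\rm ad}$, the probability of losing any planted value tends to zero, uniformly over admissible instances.
2. If $\theta>A_{\rm ad}$, there is a fixed admissible population on which each planted value is lost with probability at least
$$\max\Big\{k^{-M},\ 1-\frac{\sum_{c\ge1}\alpha_c^2}{(\theta-\bar\alpha/k)^2}\Big\}-o(1).$$

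The population in part 2 simply has symmetric label noise at the planted values. The quantity $A_{\rm ad}$ is the optimal makespan of the masses on $k$ machines, and $A_k$ is Graham's list-scheduling bound [15]. Hence $A_{\rm ad}\le A_k\le(2-1/k)A_{\rm ad}$, with equality on the right for $k$ equal collectives.

**On the Computability of the Strategy.** Each collective needs its own counts and the public parameters. The leader evaluates at most $qBLk$ scores and sends one message. The aggregator is never used.

**On the Consistency of the Bounds.** For $M=1$, every $A_q$ equals $\bar\alpha$, so nothing is lost. For $q=B=f=1$ and $\phi=0$, the rate is the $N^{-1/2}$ familiar from [7]. The count $L(k-1)+1$ is the analogue of the list size $d+1$ in [9].

## 4 Overlapping Collectives

Collectives with common members see some of the same records, which may let them agree without talking.

**Blocks.** Partition the members into $K$ blocks, each a fixed positive fraction of the $N$ users. Each block is sampled independently from a law within total variation $\phi$ of $P_0$. Block $s$ belongs to a set $C_s\subseteq[M]$ of collectives, all of which see its records. A record is submitted only once, so one designated collective in $C_s$ edits the block.

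Let $\alpha_c>0$ be the mass edited by collective $c$, and define
$$\beta=\max_{s\in[K]}\sum_{c\in C_s}\alpha_c,\qquad A^\beta_q=\beta+\frac{\bar\alpha-\beta}{q}.$$
In a silent protocol, each collective's edits depend only on the seed and the blocks it sees.

**Shared-Leader Strategy.** Choose a block attaining $\beta$. Every collective that sees it performs the leader's computation on that block alone. The others hedge as in Section 3.

**Theorem 4.1 (Unplanting with overlapping collectives).** For silent protocols and $\bar\alpha\le1/(k+2)$, the effective mass is exactly
$$A_k^\beta=\beta+\frac{\bar\alpha-\beta}{k}.$$
Below it, the risk under neutrality is exponentially small. For $1\le q<k$ and $A^\beta_{q+1}<\theta<A^\beta_q$, we have $\mathcal R_1\asymp\rho^q$.

**Intuitive Interpretation.** The pattern of overlap affects the threshold and the exponents only through $\beta$. In particular, agreement does not propagate along chains of shared members. Suppose every pair among $M$ equal collectives shares a block, but no triple does. They pool a fraction $2/M+(1-2/M)/k$ of their mass. This tends to $1/k$, just as it does with no overlap.

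**On the Consistency of the Bound.** For disjoint collectives, $\beta=\alpha_1$ and we recover Corollary 3.2 with $B=1$. The lower bound needs a separate proof, because the collectives' edits are no longer independent given the seed.

## 5 Numerical Illustration

The 17-feature map in the synthetic experiments of [1] leaves one binary feature free, and there are four labels. Thus $L=2$ and $k=3$. The table evaluates our thresholds for equal disjoint collectives, as fractions of a total mass $\bar\alpha\le0.2$. The entries are exact values of the formulas.

| Collectives | Adaptive strategy | Optimal, $B\le2$ | Optimal, $B=3,4$ | Optimal, $B\ge5$ |
|---|---|---|---|---|
| 2 | 1/2 | 2/3 | 3/4 | 1 |
| 3 | 1/3 | 5/9 | 2/3 | 1 |
| 30 | 1/3 | 16/45 | 31/60 | 1 |

Take three neutral collectives and $\theta=0.6\,\bar\alpha$. On the symmetric population of Proposition 3.3, the adaptive strategy loses a given planted value with limiting probability $2/9$. The optimal risk has order $N^{-1}$ in silence and $N^{-2}$ with one bit. It is exponentially small with three transcripts. If each pair of collectives shares members, but no block belongs to all three, their silent effective mass rises from $5\bar\alpha/9$ to $7\bar\alpha/9$.

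## 6 Conclusion

A common unplanting goal does not by itself make masses add. We found how much mass can be pooled, how communication or shared membership raises it, and how fast the risk decays beyond it.

Several cases remain open. We do not determine the rates at the transition points $\theta=A_q$ or, for $f\ge2$, in the windows of width $\omega_f$ above them. Our constants are not optimized in $k$, $L$ or $M$. We also do not treat overlap combined with communication, or edits that move records between fibers of $g$.

**Societal Impact.** These protocols can serve harmful campaigns as well as legitimate ones. They also give the choice of replacement label to the largest collective, which matters if allies agree on what to remove but differ on what should follow.

## A Formal Setting and Proofs

### A.1 Formal Setting

Let $D_0$ be the non-members' sample and $D=(D_1,\dots,D_K)$ the samples of the blocks. In the disjoint case, blocks are collectives and $K=M$. Protocols are assumed measurable, and private coins are included in the seed.

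**Transcripts.** Fix the seed. The inputs that produce a given transcript of a deterministic protocol form a product set [16]. Thus the transcript is $b$ exactly when
$$(P_0,D_0)\in R_{b,0}\quad\text{and}\quad D\in R_b:=R_{b,1}\times\dots\times R_{b,K}.$$
Unused transcripts have empty sets. For silent protocols, the sets are the whole input spaces.

**Votes.** Let $\hat p_c(x)$ be the fraction of the records edited by $c$ whose features lie in $g^{-1}(x)$. Under transcript $b$, let $W^b_{c,x,j}$ be $\alpha_c$ times the fraction of those records submitted as $(x,j)$, or zero if there are none. Put $V^b_{x,j}=\sum_cW^b_{c,x,j}$. Then $\sum_jW^b_{c,x,j}\le\alpha_c$, and
$$\hat P_N(x,j)-\hat P_N(x,y^*)\le\sum_{c\ge1}\hat p_c(x)W^b_{c,x,j}-\alpha_0\hat\Delta_0(x,j),\tag{2}$$
with equality if no collective submits $(x,y^*)$.

Suppose every $\hat p_c(x)$ is within $u$ of $p(x)$, and $\hat\Delta_0(x,j)$ is within $u$ of $\Delta(x,j)$. Since $\bar\alpha+\alpha_0=1$, the right side of (2) is then within $u$ of $p(x)(V^b_{x,j}-r_{x,j})$.

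### A.2 Proof of Theorem 3.1, Parts 1 and 2

We bound the estimation error, show that large clearance implies success, and then choose the thresholds.

*Step 1.* Let $\zeta$ be the largest error in an empirical version of $p(x)$ or $\Delta(x,j)$, over all $x,j$ and all samples $D_0,\dots,D_K$. Each estimate averages independent variables in $[-1,1]$ and has bias at most $2\phi$. If $n$ is the smallest sample size, Hoeffding's inequality gives
$$\mathbb P[\zeta\ge2\phi+u]\le2(K+1)L(k+1)e^{-nu^2/2}.\tag{3}$$
Every score $\psi^c_{x,j}(\tau)$ is within $\zeta$ of $p(x)(\tau-r_{x,j})$, because $\tau+\alpha_0\le1$.

*Step 2.* Suppose $\zeta<p_0\gamma/4$ and $N\ge4M/(p_0\gamma)$. Suppose also that, for the announced $b$, the clearance of $(b,x)$ exceeds $2\zeta$ and is attained at $\tau$.

For each $j<k$, all collectives' scores then have the sign of $\tau-r_{x,j}$. They therefore make the same choice $j$ at $\tau$. This choice satisfies $r_{x,j}\le\tau$. For $j<k$ that follows from its positive score. For $j=k$, all other resistances exceed $\tau\ge\theta$, so admissibility gives $r_{x,k}\le\theta$.

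Rounding a share costs each collective less than one record. Hence
$$\hat P_N(x,j)-\hat P_N(x,y^*)\ge p(x)(A_q-\tau)-\zeta-\frac MN\ge\frac{p_0\gamma}2-\zeta-\frac MN>0,$$
and $x$ is not lost.

*Step 3.* Call $\tau$ *blocked at $x$* if $|\tau-r_{x,j}|\le3\zeta/p_0$ for some $j<k$. Call $(b,x)$ blocked if all its $q$ thresholds are blocked at $x$. An unblocked pair has clearance above $2\zeta$.

Suppose some message is blocked at fewer than $f$ planted values. Its $f$-th smallest clearance exceeds $2\zeta$, so the same holds for the announced message. If also $\zeta<p_0\gamma/4$, Step 2 shows that fewer than $f$ values are lost.

*Step 4.* For part 1, draw all thresholds independently and uniformly from $[\theta,\theta+\gamma/2]$. Given the data, each is blocked with probability at most $\nu=12(k-1)\zeta/(p_0\gamma)$. The conditional failure probability is therefore at most
$$\binom Lf^{B}\nu^{qBf}.$$
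This bound also holds when $\zeta\ge p_0\gamma/4$, since then $\nu\ge1$. Integrating (3) gives $\mathbb E\,\zeta^{qBf}\le C\rho^{qBf}$, which proves part 1.

*Step 5.* For part 2, use at each $x$ a grid of $qB$ thresholds with spacing $\gamma/(2qB)$. If $\zeta<p_0\gamma/(12qB)$, each resistance blocks at most one threshold. Each planted value then blocks at most $\lfloor(k-1)/q\rfloor$ messages.

There are thus fewer than $Bf$ blocked pairs, and Step 3 applies. Inequality (3) with $u=p_0\gamma/(24qB)$ proves part 2. ∎

### A.3 A Family of Hard Populations

Assume $\bar\alpha\le1/(k+2)$. Set $\sigma=\theta/5$ and $H=\bar\alpha+3\sigma$. For each planted value $x$, choose $x^\circ\in g^{-1}(x)\setminus\{x\}$. For $r\in[\theta,\bar\alpha+2\sigma]^{\mathcal X^*\times[k]}$, define
$$Q_r(x,y^*)=\frac H{\alpha_0L},\qquad Q_r(x,j)=\frac{H-r_{x,j}}{\alpha_0L},\qquad Q_r(x^\circ,y^*)=\frac1L-\sum_{y}Q_r(x,y).$$
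Since $k\ge2$, we have $H+k(H-\theta)+\sigma\le(k+1)\bar\alpha\le\alpha_0$. So $Q_r$ is a probability law, and each listed atom has mass at least $\sigma/(\alpha_0L)$. It has $p\equiv1/L$ and resistances $r$. Directly from the definition,
$$\operatorname{TV}(Q_r,Q_{r'})\le\frac k{\alpha_0}\|r-r'\|_\infty,\qquad\chi^2(Q_r\|Q_{r'})\le C\|r-r'\|_\infty^2.\tag{4}$$

Given nonempty sets $J_x\subseteq[k]$, let $\mathcal T$ be the product over $x$ of the probability simplices on $J_x$. Set $t_{x,j}=0$ for $j\notin J_x$. Define $r_{x,j}(t)$ to be $\bar\alpha+\sigma$ when $t_{x,j}\le1/(2k)$, to be $\theta$ when $t_{x,j}\ge1/k$, and to be affine in between.

For $t\in\mathcal T$, take $P_0=Q_{r(t)}$ and give block $s$ the law $Q_{r(t)+\xi_s}$. The vectors $\xi_s$ are independent and uniform on $[0,\sigma\phi/k]^{Lk}$. Every resulting instance is admissible, because each $t_x$ has a coordinate at least $1/k$. By (4), each block law is within $\phi$ of $P_0$.

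Let $\Lambda_{s,t}$ be the law of $D_s$ after averaging over $\xi_s$, and put $\Lambda_t=\bigotimes_s\Lambda_{s,t}$. Then
$$\operatorname{TV}(\Lambda_t,\Lambda_{t'})\le\sum_s\operatorname{TV}(\Lambda_{s,t},\Lambda_{s,t'})\le\frac{C\|t-t'\|_\infty}{\rho}.\tag{5}$$
To see this, first use the same $\xi_s$ at $t$ and $t'$. Inequality (4) and Pinsker's inequality give the bound $C\sqrt N\|t-t'\|_\infty$. When $\phi>0$, comparing the two translated uniform laws of the parameter gives $C\|t-t'\|_\infty/\phi$. The smaller of these bounds yields (5).

Call $x$ *$\eta$-underfunded for $t$* under transcript $b$ if $V^b_{x,j}\le\theta-\eta$ for every $j$ with $t_{x,j}>0$.

**Lemma A.1 (Reduction).** Let $\eta,\kappa>0$ be constants with $\kappa\le1$. Suppose that for every protocol and seed there are $t^*\in\mathcal T$ and events $E_b\subseteq R_b$ such that, for every $b$:

- $\Lambda_{t^*}(E_b)\ge\kappa\,\Lambda_{t^*}(R_b)$;
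- on $E_b$, at least $f$ planted values are $\eta$-underfunded for $t^*$ under $b$.

Then $\mathcal R_f\ge\rho^{\dim\mathcal T}/C$.

*Proof.* Fix the seed. By (5), choose $\delta=\rho/C'\le1/(2k)$ so that $\|t-t^*\|_\infty\le\delta$ implies $\operatorname{TV}(\Lambda_t,\Lambda_{t^*})\le\kappa/(4B)$. Fix such a $t$.

Let $\pi_b=\mathbb P_t[(P_0,D_0)\in R_{b,0}]$. Since $D_0$ and $D$ are independent given $t$, we have $\sum_b\pi_b\Lambda_t(R_b)=1$. The probability that $D\in E_b$ for the realized transcript $b$ is
$$\sum_b\pi_b\Lambda_t(E_b)\ge\sum_b\pi_b\Big(\kappa\Lambda_t(R_b)-\frac\kappa{2B}\Big)\ge\frac\kappa2.$$

Consider an underfunded $x$. If $t^*_{x,j}>0$, then $V^b_{x,j}-r_{x,j}(t)\le-\eta$. Otherwise $t_{x,j}\le1/(2k)$, so $V^b_{x,j}-r_{x,j}(t)\le-\sigma$.

Put $u=\min(\eta,\sigma)/(2L)$. Every $Q_r$ has $p\equiv1/L$, so all estimates in (2) are unbiased. For large $N$ they are all within $u$ of their means, except with probability $\kappa/4$. In that case (2) is negative for every $j$, and $x$ is lost. So at least $f$ values are lost with probability at least $\kappa/4$.

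This holds throughout $(1-\delta)t^*+\delta\mathcal T$, a set of relative volume $\delta^{\dim\mathcal T}$. Averaging over uniform $t$ and over the seed gives failure probability at least $(\kappa/4)\delta^{\dim\mathcal T}$. This is an average over admissible instances under a prior that does not depend on the seed, so it bounds the supremum from below. ∎

### A.4 Proof of Theorem 3.1, Part 3

We first need a rounding lemma.

**Lemma A.2 (One-sided rounding).** Let $\mathcal W_1,\dots,\mathcal W_M$ be finite nonempty families of vectors in $\mathbb R^I_{\ge0}$, each vector having $\ell_1$ norm at most $a$. Let $\mu\in\sum_c\operatorname{conv}\mathcal W_c$, and let $\lambda\in\mathbb R^I_{\ge0}$ satisfy $\sum_i\lambda_i\le1$. Then there are $w_c\in\mathcal W_c$ with
$$\sum_cw_{c,i}\le\mu_i+a(1-\lambda_i)\qquad\text{for all }i\in I.$$

*Proof.* We use induction on $|I|$. The case $I=\emptyset$ is trivial. Consider variables $z_{c,w}\ge0$ and $v\in\mathbb R$ subject to
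$$\sum_{w\in\mathcal W_c}z_{c,w}=1\quad(c\in[M]),\qquad\sum_{c,w}z_{c,w}\,w+v\mathbf 1=\mu.$$
These constraints define a polytope containing a point with $v=0$. Take a vertex maximizing $v$, so that $v\ge0$. At a vertex, the columns of the positive $z_{c,w}$ and of the free variable $v$ are linearly independent. Hence at most $M+|I|-1$ of the $z_{c,w}$ are positive.

Let $\mathcal W'_c$ be the support of $z_{c,\cdot}$, and put $e_i=\sum_c\sum_{w\in\mathcal W'_c}(1-z_{c,w})w_i$. Then
$$\sum_ie_i\le a\sum_c(|\mathcal W'_c|-1)\le a(|I|-1)\le a\sum_i(1-\lambda_i).$$
So some $i$ has $e_i\le a(1-\lambda_i)$. For every selection from the families $\mathcal W'_c$, the $i$-th coordinate of the sum is at most
$$\sum_c\sum_{w\in\mathcal W'_c}w_i=\mu_i-v+e_i\le\mu_i+a(1-\lambda_i).$$
Delete this coordinate, and apply the induction hypothesis to the families $\mathcal W'_c$ and the point $\mu-v\mathbf 1$. ∎

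The proof of part 3 has three steps. We assign planted values to transcripts, find a population at which every transcript has dispersed expected votes, and pass from expectations to outcomes. Put $2\eta=\theta-A_{q+1}-\omega_f$.

*Step 1.* Assign to each $b\in[B]$ a set $X_b$ of $f$ planted values, taking consecutive values in cyclic order. Each $x$ then belongs to $d_x\le\lceil Bf/L\rceil\le\lfloor(k-1)/q\rfloor$ of these sets. Take $J_x=[qd_x+1]\subseteq[k]$. Then $\dim\mathcal T=q\sum_xd_x=qBf$.

*Step 2.* Fix a protocol and a seed. For $j\in J_x$, define the continuous function
$$F_{x,j}(t)=\sum_{b:\,x\in X_b}\bigg(\mathbb E_{\Lambda_t}\Big[\mathbf 1_{R_b}\Big(V^b_{x,j}-\frac{\bar\alpha}{q+1}\Big)\Big]\bigg)_+.$$
Since $\sum_jV^b_{x,j}\le\bar\alpha$, each $b$ contributes a positive term for at most $q$ labels. Therefore, for every $t$ and $x$, some $j\in J_x$ has $F_{x,j}(t)=0$.

Apply Brouwer's theorem to the map sending $t$ to the Euclidean projection of $t-F(t)$ onto $\mathcal T$. A fixed point $t^*$ satisfies $\langle F(t^*),t-t^*\rangle\ge0$ for all $t\in\mathcal T$. Choosing $t$ supported on zeros of $F(t^*)$ gives $\langle F(t^*),t^*\rangle=0$. Thus $F_{x,j}(t^*)=0$ whenever $t^*_{x,j}>0$.

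Let $I_b=\{(x,j):x\in X_b,\ t^*_{x,j}>0\}$. For each $b$ with $\Lambda_{t^*}(R_b)>0$, we have shown that
$$\mu_{x,j}:=\mathbb E_{\Lambda_{t^*}}[V^b_{x,j}\mid R_b]\le\frac{\bar\alpha}{q+1}\qquad\text{for all }(x,j)\in I_b.\tag{6}$$

*Step 3.* Let $E_b\subseteq R_b$ be the event that $V^b\le\theta-\eta$ throughout $I_b$. Transcripts with $\Lambda_{t^*}(R_b)=0$ need no argument. For the others, condition on the product set $R_b$. The vectors $W^b_c$, restricted to $I_b$, are then independent and have $\ell_1$ norm at most $f\alpha_1$.

Suppose first that $\omega_f=(f-1)\alpha_1$. Draw $T=\lceil2Mf^2\alpha_1^2/\eta^2\rceil$ independent copies of each vector, and let $\hat\mu$ be the sum of the $M$ sample means. Then $\mathbb E\|\hat\mu-\mu\|_2^2\le\eta^2/2$, so $\|\hat\mu-\mu\|_\infty\le\eta$ with probability at least $1/2$.

On that event, apply Lemma A.2 to the copies and the point $\hat\mu$, with $a=f\alpha_1$ and $\lambda=\mu/(f\bar\alpha)$. By (6), it selects one copy per collective so that each coordinate of the sum is at most
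$$\eta+f\alpha_1+\mu_{x,j}\Big(1-\frac{\alpha_1}{\bar\alpha}\Big)\le\eta+(f-1)\alpha_1+A_{q+1}=\theta-\eta.$$
There are $T^M$ selections, and the sum for each fixed selection has the conditional law of $V^b$ on $I_b$. A union bound gives $\Lambda_{t^*}(E_b\mid R_b)\ge T^{-M}/2$.

Suppose instead that $\omega_f$ equals the square-root term. By Hoeffding's inequality, each of the at most $fk$ coordinates exceeds its mean by more than $\omega_f$ with probability at most $1/(2fk)$. Since $\bar\alpha/(q+1)\le A_{q+1}$, we get $\Lambda_{t^*}(E_b\mid R_b)\ge1/2$.

On $E_b$, all $f$ values in $X_b$ are underfunded. Lemma A.1 completes the proof. ∎

### A.5 Proofs of Corollary 3.2 and Proposition 3.3

*Corollary 3.2.* Since $\lfloor(k-1)/q\rfloor+1=\lceil k/q\rceil$,
$$B>L\lfloor(k-1)/q\rfloor\iff\lceil k/q\rceil\le\lceil B/L\rceil\iff q\ge q^*.$$
Take $f=1$ in Theorem 3.1. Part 2 gives exponential decay for $\theta<A_{q^*}$. If $A_{q^*}<\theta<\bar\alpha$, then $q^*\ge2$, and part 3 with $q=q^*-1$ gives a polynomial lower bound. Parts 1 and 3 give the stated rates. ∎

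*Proposition 3.3.* With probability tending to one uniformly, all relevant empirical frequencies have error $o(1)$. Every selected label then has resistance at most $\theta+o(1)$. At each planted value, some selected label receives mass at least $A_{\rm ad}$. Equality in (2) proves part 1.

For part 2, take $P_0=Q_r$ with $r\equiv\theta$ and fix $x$. The counts of the $k$ replacement labels are exchangeable, and by the central limit theorem they tie with vanishing probability. So the collectives' choices converge in law to independent uniform labels.

By (2), every assignment with $\max_jV_{x,j}<\theta$ loses $x$, outside an event of vanishing probability. An assignment attaining $A_{\rm ad}$ has limiting probability $k^{-M}$. Under uniform choices we also have $\mathbb E\sum_j(V_{x,j}-\bar\alpha/k)^2\le\sum_c\alpha_c^2$. Since $\theta>A_{\rm ad}\ge\bar\alpha/k$, Markov's inequality gives the second bound. ∎

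### A.6 Proof of Theorem 4.1

Under the shared-leader strategy, collectives of total mass $\beta$ make identical choices. A collective's empirical frequencies are convex combinations of those of its blocks, so their errors are at most $\zeta$. Section A.2 therefore applies with $A^\beta_q$ in place of $A_q$ and $B=f=1$. It gives the polynomial upper bounds and, with $q=k$, the exponential one.

It remains to prove $\mathcal R_1\ge\rho^q/C$ whenever $1\le q<k$ and $2\eta:=\theta-A^\beta_{q+1}>0$. We place samples on a lattice so that neighbors differ in one block, use the local lemma to remove underfunding everywhere, and obtain a contradiction from Sperner's lemma.

*Step 1.* Fix a planted value $x$. Take $J_x=[q+1]$ and $J_{x'}=\{1\}$ for $x'\ne x$, so that $\mathcal T$ is a $q$-simplex. Fix a protocol and a seed, and omit the indices $b$ and $x$.

Let $E_t$ be the event that $x$ is $\eta$-underfunded for $t$, and put $\kappa=(2K)^{-q}/(2e)$. By Lemma A.1, it suffices to find $t$ with $\Lambda_t(E_t)\ge\kappa$. Suppose there is none.

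For a large integer $G$, let
$$Z=\{z\in\mathbb Z^q:G\ge z_1\ge\dots\ge z_q\ge0\},\qquad t(z)=\tfrac1G(G-z_1,\ z_1-z_2,\ \dots,\ z_q).$$
For each block $s\in[K]$, put $u_s(z)=\lfloor(z+s\mathbf 1)/K\rfloor$, coordinatewise. Increasing $z_i$ by one changes $u_s$ for exactly one block, namely the one for which $K$ divides $z_i+1+s$.

For each $s$ and each value $u$ of $u_s$ on $Z$, choose $z_{s,u}\in Z$ with $u_s(z_{s,u})=u$. Draw independent samples $D_{s,u}\sim\Lambda_{s,t(z_{s,u})}$, and set $D(z)=(D_{s,u_s(z)})_{s\in[K]}$.

*Step 2.* Each block of $D(z)$ was drawn at a parameter within $2K/G$ of $t(z)$. By (5), for large $G$ the law of $D(z)$ is within total variation $\kappa$ of $\Lambda_{t(z)}$. So the bad event $\{D(z)\in E_{t(z)}\}$ has probability below $2\kappa$.

This event is independent of the joint family of bad events at points $z'$ with $\|z-z'\|_\infty\ge K$, because those use different samples. The symmetric Lovász local lemma [17] states that finitely many events of probability at most $p$, each mutually independent of all but $d$ of the others, can all be avoided if $ep(d+1)\le1$. Here $p=2\kappa$ and $d+1\le(2K)^q$, so it applies.

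Fix samples that avoid every bad event. Each $z\in Z$ then has a label $j(z)\in[q+1]$ with
$$t_{j(z)}(z)>0\qquad\text{and}\qquad V_{j(z)}(D(z))>\theta-\eta.\tag{7}$$

*Step 3.* In Kuhn's triangulation [13] of the convex hull of $Z$, the vertices of each $q$-simplex form a path of $q$ unit coordinate steps. The first condition in (7) makes $j(\cdot)$ a Sperner labeling. By Sperner's lemma, some such path $z^0,\dots,z^q$ carries $q+1$ distinct labels.

Let $s_i$ be the block whose index changes at step $i$, and let $\ell_c$ count the steps with $c\in C_{s_i}$. Those steps cut the path into $1+\ell_c$ stretches. On each stretch, collective $c$ sees the same data and so casts the same votes. The labels along the path are distinct, so each stretch accounts for at most $\alpha_c$ of its votes. Therefore
$$\sum_{i=0}^qV_{j(z^i)}(D(z^i))\le\sum_c\alpha_c(1+\ell_c)=\bar\alpha+\sum_{i=1}^q\sum_{c\in C_{s_i}}\alpha_c\le\bar\alpha+q\beta=(q+1)A^\beta_{q+1}.$$
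By (7), the left side exceeds $(q+1)(\theta-\eta)>(q+1)A^\beta_{q+1}$, a contradiction.

This proves the lower bound. The case $q=k-1$ identifies the effective mass as $A^\beta_k$. ∎
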